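\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{A short proof of universal approximation\\ for time-adaptive H\'enonNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T-H\'enonNets are symplectic neural networks that take the step size as an input. A theorem of Janik and Benner \cite{JanB25H} states that they approximate the flow of every separable $C^{r+1}$ Hamiltonian in the $C^r$ norm, jointly in the step size and the state. We prove this theorem by a single passage to the limit. A suitable layer has the form $\id+u_m/m$ with $u_m\to u$, and the $m$-th iterate of such a map tends to the time-one flow of $u$. The latter fact follows from Peano's compactness argument and the chain rule, with no error estimates. The proof also covers non-autonomous systems, and it applies to every non-polynomial activation function of class $C^{r+1}$. This smoothness is tacit in the original statement, and we show that it cannot simply be omitted.
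\end{abstract}

\section{Introduction}
Flows of Hamiltonian systems are symplectic, and several neural network architectures have this property built in. Two of them are SympNets \cite{JinZZetal20} and H\'enonNets \cite{BurTM21}, whose approximation theory goes back to Turaev \cite{Tur03}. For data with varying step sizes, Janik and Benner studied time-adaptive versions of both \cite{JanB25S,JanB25H}. The main theorem of \cite{JanB25H} says that time-adaptive H\'enonNets approximate the flows of separable Hamiltonian systems in $C^r$ on compact sets.

The proof in \cite{JanB25H} has four stages. It first bounds the local error of the symplectic Euler method in $C^r$. It then turns this into a global bound by a composition theorem from \cite{JanB25S}, which rests on a series of estimates derived from the multivariate Fa\`a di Bruno formula. Next, it encodes a symplectic Euler step exactly in one layer. Finally, it replaces the potential of that layer by a neural network and controls the resulting error as in \cite{JinZZetal20}. Other $C^r$ convergence theorems for one-step methods are given by Deng and Wold \cite[Theorem 3.4]{DenW19} for $C^\infty$ vector fields, and by J\"ager, Koropecki and Tal \cite[Theorem 8.3]{JagKT20} and Brantner and Tyranowski \cite[Theorem 2.3]{BraT26} for $C^{r+1}$ vector fields. All of them rely on error estimates. Moreover, the vector field here is only $C^r$, so they would have to be combined with a smoothing step and a perturbation result such as \cite[Lemma 3.2]{DenW19}.

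We let the depth of the network and the accuracy of its potential grow together. All the analysis is then contained in one statement, a version of $(1+a_m/m)^m\to e^a$ for vector fields (Theorem~\ref{the:limit}), which we prove in full. There is no intermediate integrator, no local error bound, no Gronwall or Fa\`a di Bruno estimate, and no separate perturbation step. Apart from textbook analysis, we quote only the classical density theorem for networks with one hidden layer, a version of which \cite{HorSW90} is also used in \cite{JanB25H}.

The individual ideas are known. Storing several functions in distant parts of one potential is due to Turaev \cite{Tur03}. We use the shift chosen in \cite{JanB25H}, where the first-order term of a layer is also computed, for the purpose of negative results. The induction through the variational equation appears in \cite{DenW19}, which credits an unpublished thesis of B.~Sch\"ar, and a related argument appears in \cite{JagKT20}. Our contribution is to start this induction from Peano's compactness argument for Euler polygons, and to apply it directly to the network. Peano's argument tolerates merely continuous fields and increments that change with $m$, which is why the other steps disappear.

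We fix notation in Section~\ref{subsec:notation} and collect facts about flows in Section~\ref{subsec:ham}. Section~\ref{sec:henon} recalls the architectures. The proofs are in Section~\ref{subsec:uats}. Section~\ref{subsec:lim} examines the regularity assumptions, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
\label{subsec:notation}
For $r\in\N_0$, a compact set $W$ and a $C^r$ map $f$ with components $f^{(i)}$, put
\[
  \norm{f}_{C^r(W)}:=\sum_{\abs{\alpha}\le r}\max_i\sup_{z\in W}\abs{D^\alpha f^{(i)}(z)}.
\]
Derivatives are taken in all variables, including the step size. For $C^r$ maps on $\R^n$, we write $f_m\to f$ in $C^r_\loc$ if $\norm{f_m-f}_{C^r(W)}\to0$ for every compact $W$. The $k$-th iterate of a map $g$ is $g^k$.

The \emph{tangent lift} of a $C^1$ map $f$ is $\Tan f(z,v):=(f(z),Df(z)v)$. It is linear in $f$ and satisfies
\begin{equation}\label{eqn:chain}
  \Tan\id=\id,\qquad \Tan(f\circ g)=\Tan f\circ\Tan g.
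\end{equation}
For $r\ge1$, we have $f_m\to f$ in $C^r_\loc$ if and only if $\Tan f_m\to\Tan f$ in $C^{r-1}_\loc$. Limits in $C^r_\loc$ commute with composition. For $r=0$ this follows from uniform continuity on compact sets, and \eqref{eqn:chain} gives the general case by induction.

The networks with one hidden layer and activation function $\sigma$ form the vector space
\[
  \Sigma_n(\sigma):=\operatorname{span}\{y\mapsto\sigma(w^Ty+b)\mid w\in\R^n,\ b\in\R\}.
\]

\subsection{Hamiltonian systems}
\label{subsec:ham}
Let $U\subseteq\R^{2d}$ be open, with points $x=(p,q)$, and let $U_p,U_q\subseteq\R^d$ be its two projections. A separable Hamiltonian $H(p,q)=K(p)+V(q)$, with $K$ defined on $U_p$ and $V$ on $U_q$, gives the system
\begin{equation}\label{eqn:Hsys}
  \dot p=-\nabla V(q),\qquad \dot q=\nabla K(p)
\end{equation}
on $U$. Its phase flow $\Phi(h,x)$ is the state reached from $x$ after time $h$. In the non-autonomous case, $K$ and $V$ also depend on $t$, and $\Phi(h,t,x)$ is the state at time $t+h$ of the solution that is at $x$ at time $t$. The symbol $\nabla$ never includes a time derivative.

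We say that a continuous field $u:\R^n\to\R^n$ \emph{has the flow} $\varphi_s$ if $(s,z)\mapsto\varphi_s(z)$ is continuous on $[0,1]\times\R^n$ and, on every interval $[0,s_*]\subseteq[0,1]$, the curve $s\mapsto\varphi_s(z)$ is the unique solution of $\dot y=u(y)$, $y(0)=z$.

We use the basic theory of $C^1$ vector fields \cite[Chapters II--V]{Har02}. Solutions are unique and continue as long as they stay in a compact subset of the domain. They define a $C^1$ map $(s,z)\mapsto\varphi_s(z)$ on an open set, and $D\varphi_s(z)v$ is the unique solution of the linear equation $\dot w=Du(\varphi_s(z))w$, $w(0)=v$. In particular,
\begin{equation}\label{eqn:var}
  \text{if $u\in C^1$ has the flow $\varphi_s$, then $\Tan u$ has the flow $\Tan\varphi_s$.}
\end{equation}

\section{H\'enonNets}
\label{sec:henon}
Both architectures below were introduced in \cite{JanB25H} as extensions of the H\'enonNets of \cite{BurTM21}. We call the trainable potential $F$, to distinguish it from the potential energy $V$.

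\subsection{Time-adaptive H\'enonNets}
\begin{definition}[T-H\'enonNets \cite{JanB25H}]
For $F\in\Sigma_d(\sigma)$ and $\eta=(\eta^{(p)},\eta^{(q)})\in\R^{2d}$, the \textbf{layer} $\mathbf H_{F,\eta}(h,\cdot)$ is the fourth iterate of
\[
  (p,q)\mapsto\bigl(h\nabla F(p)-q+\eta^{(p)},\ p+\eta^{(q)}\bigr).
\]
A \textbf{T-H\'enonNet} is a finite composition $\psi(h,\cdot)$ of layers with the same $h$, each with its own $F$ and $\eta$. The set of these networks is $\Psi_{\mathrm{TH}}$.
\end{definition}

\subsection{Non-autonomous time-adaptive H\'enonNets}
\begin{definition}[NAT-H\'enonNets \cite{JanB25H}]
A \textbf{NAT-H\'enonNet} of depth $m$ is a composition of $m$ layers with the same $h$, each of which is the fourth iterate of a map
\[
  (t,p,q)\mapsto\Bigl(t+\frac{h}{4m},\ h\nabla F(t,p)-q+\eta^{(p)},\ p+\eta^{(q)}\Bigr)
\]
with its own $F\in\Sigma_{d+1}(\sigma)$ and $\eta\in\R^{2d}$. The time output is always $t+h$, and we write $\psi(h,t,x)$ for the state output. The set of these networks, over all depths, is $\Psi_{\mathrm{NATH}}$.
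\end{definition}

\section{Theory of T-H\'enonNets}
\label{sec:theory}
We first prove the approximation theorems and then discuss their hypotheses.

\subsection{Approximation capabilities}
\label{subsec:uats}
The following limit formula serves both architectures.

\begin{theorem}[Limit formula]\label{the:limit}
Let $r\in\N_0$, and let $u_m,u:\R^n\to\R^n$ satisfy $u_m\to u$ in $C^r_\loc$. If $u$ has the flow $\varphi_s$, then
\[
  G_m:=\Bigl(\id+\frac{u_m}{m}\Bigr)^m\longrightarrow\varphi_1\qquad\text{in }C^r_\loc.
\]
\end{theorem}

\begin{proof}
We use induction on $r$, for all dimensions $n$ at once.

Let $r=0$ and suppose that the claim fails. Along a subsequence, there are then points $z_m\to z$ for which $\abs{G_m(z_m)-\varphi_1(z_m)}$ is bounded away from zero. Take a closed ball $B$ whose interior contains all $z_m$ and the orbit $\{\varphi_s(z)\mid 0\le s\le1\}$. Consider the polygon that passes through $(\id+u_m/m)^k(z_m)$ at time $k/m$, for $k=0,\dots,m$. Let $s_m$ be the first time it meets $\partial B$, or $s_m=1$ if it never does. The polygon stopped at $s_m$ is a curve $y_m:[0,1]\to B$ with
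\[
  y_m(s)=z_m+\int_0^{\min(s,s_m)}u_m\bigl(y_m(\lfloor m\tau\rfloor/m)\bigr)\,d\tau.
\]
The $u_m$ are uniformly bounded on $B$, so the $y_m$ have a common Lipschitz constant. By the Arzel\`a--Ascoli theorem, we may assume that $y_m\to y$ uniformly and $s_m\to s_*$. The integrands converge uniformly to $u(y(\tau))$, so $y$ solves $\dot y=u(y)$, $y(0)=z$ on $[0,s_*]$. By uniqueness, $y_m(s_m)\to y(s_*)=\varphi_{s_*}(z)$, which is an interior point of $B$. Hence $s_m=1$ for large $m$, and $G_m(z_m)=y_m(1)\to\varphi_1(z)$. Since also $\varphi_1(z_m)\to\varphi_1(z)$, this is a contradiction.

Now let $r\ge1$. Then $\Tan u_m\to\Tan u$ in $C^{r-1}_\loc$. By \eqref{eqn:chain}, \eqref{eqn:var} and the induction hypothesis,
\[
  \Tan G_m=\Bigl(\id+\frac{\Tan u_m}{m}\Bigr)^m\longrightarrow\Tan\varphi_1\qquad\text{in }C^{r-1}_\loc,
\]
which means that $G_m\to\varphi_1$ in $C^r_\loc$.
\end{proof}

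The activation function enters only through the classical density theorem.

\begin{theorem}[{\cite[Theorem 4.1]{Pin99}}]\label{the:pinkus}
Let $k,n\in\N$, and suppose that $\sigma\in C^k(\R)$ is not a polynomial. For every $F\in C^k(\R^n)$ there are $F_m\in\Sigma_n(\sigma)$ with $F_m\to F$ in $C^k_\loc$.
\end{theorem}

In \cite{JanB25H}, $\sigma$ is assumed to be \emph{$r$-finite}, that is, $\sigma\in C^r(\R)$ and $0<\int_\R\abs{\sigma^{(r)}}<\infty$. No polynomial is $r$-finite, and we only need $\sigma$ to be non-polynomial. The networks contain $\sigma'$, so treating them as $C^r$ maps, as \cite{JanB25H} does, presupposes $\sigma\in C^{r+1}$. We state this explicitly and return to it in Section~\ref{subsubsec:act}.

\begin{theorem}[Approximation theorem for T-H\'enonNets]\label{the:henonnet}
Let $r\in\N$, and suppose that $\sigma\in C^{r+1}(\R)$ is not a polynomial. Let $H(p,q)=K(p)+V(q)$ on an open set $U\subseteq\R^{2d}$, with $K,V$ of class $C^{r+1}$. Let $T>0$ and a compact set $W\subseteq U$ be such that the phase flow $\Phi$ of \eqref{eqn:Hsys} is defined on $[0,T]\times W$. Then there are $\psi_m\in\Psi_{\mathrm{TH}}$, each consisting of one layer repeated $m$ times, with
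\[
  \norm{\psi_m-\Phi}_{C^r([0,T]\times W)}\to0.
\]
In particular, $\Psi_{\mathrm{TH}}$ is $r$-uniformly dense on compacta in the set of such flows defined on $[0,\infty)\times U$.
\end{theorem}

\begin{proof}
\emph{The potential.} The set $W_\Phi:=\Phi([0,T]\times W)$ is compact. Multiplying by cutoff functions, we obtain compactly supported $\tilde K,\tilde V\in C^{r+1}(\R^d)$ that agree with $K,V$ near the respective projections of $W_\Phi$. Let $B\subseteq\R^d$ be an open ball centered at $0$ that contains both supports and both projections. Choose a vector $\mu$ longer than the diameter of $B$, and set
\[
  \eta:=(2\mu,\mu),\qquad F(y):=-\tilde K(y)-\tilde V(2\mu-y).
\]
For $p,q\in B$, the four points
\begin{equation}\label{eqn:points}
  p,\qquad 2\mu-q,\qquad \mu-p,\qquad q-\mu
\end{equation}
lie in the disjoint balls $B$, $B+2\mu$, $B+\mu$, $B-\mu$. The values of $\nabla F$ at these points are therefore $-\nabla\tilde K(p)$, $\nabla\tilde V(q)$, $0$, $0$. Hence
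\begin{equation}\label{eqn:f}
  f(p,q):=\begin{pmatrix}\nabla F(q-\mu)-\nabla F(2\mu-q)\\ \nabla F(\mu-p)-\nabla F(p)\end{pmatrix}
\end{equation}
is a bounded $C^r$ field on $\R^{2d}$ that agrees with the right-hand side of \eqref{eqn:Hsys} near $W_\Phi$.

\emph{One layer.} By Theorem~\ref{the:pinkus}, there are $F_m\in\Sigma_d(\sigma)$ with $F_m\to F$ in $C^{r+1}_\loc$. The layer with potential $F_m/m$ and shift $\eta$ sends $x=(p,q)=(p_0,q_0)$ to $(p_4,q_4)$, where
\begin{equation}\label{eqn:rec}
  p_{j+1}=2\mu-q_j+\tfrac hm\nabla F_m(p_j),\qquad q_{j+1}=p_j+\mu.
\end{equation}
Two steps give $p_{j+2}=\mu-p_j+\frac hm\nabla F_m(p_{j+1})$ and $q_{j+2}=3\mu-q_j+\frac hm\nabla F_m(p_j)$, so four steps give
\begin{equation}\label{eqn:layer}
  \mathbf H_{F_m/m,\eta}(h,x)=x+\frac hm f_m(h,x),\qquad
  f_m(h,x):=\begin{pmatrix}\nabla F_m(p_3)-\nabla F_m(p_1)\\ \nabla F_m(p_2)-\nabla F_m(p_0)\end{pmatrix}.
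\end{equation}
Regard $p_j,q_j$ as functions of $(h,x)\in\R^{1+2d}$, and let $m\to\infty$ in \eqref{eqn:rec} for $j=0,1,2$ in turn. Since limits commute with composition, the terms $\frac hm\nabla F_m(p_j)$ tend to zero in $C^r_\loc$, and $p_0,\dots,p_3$ tend to the four functions \eqref{eqn:points}. Thus $f_m(h,x)\to f(x)$ in $C^r_\loc$.

\emph{The limit.} Treat $h$ as a state variable, and put
\[
  u_m(h,x):=(0,hf_m(h,x)),\qquad u(h,x):=(0,hf(x)).
\]
Then $u_m\to u$ in $C^r_\loc$. Since $f$ is bounded and $C^1$, the field $u$ has a flow $\varphi_s$, which fixes $h$ and moves $x$ along $f$ for time $sh$. By uniqueness, $\varphi_1(h,x)=(h,\Phi(h,x))$ near $[0,T]\times W$. On the other hand, \eqref{eqn:layer} gives $(\id+u_m/m)^m(h,x)=(h,\psi_m(h,x))$, where $\psi_m\in\Psi_{\mathrm{TH}}$ repeats the layer $m$ times. Theorem~\ref{the:limit} completes the proof.
\end{proof}

\begin{theorem}[Approximation theorem for NAT-H\'enonNets]\label{the:nat}
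Let $r,\sigma,U$ be as in Theorem~\ref{the:henonnet}, and let $H(p,q,t)=K(p,t)+V(q,t)$ on $U\times[0,\infty)$, with $K,V$ of class $C^{r+1}$. Let $T>0$ and a compact set $W\subseteq U$ be such that $\Phi$ is defined on $Q:=[0,T]^2\times W$. Then there are $\psi_m\in\Psi_{\mathrm{NATH}}$ with $\norm{\psi_m-\Phi}_{C^r(Q)}\to0$.
\end{theorem}

\begin{proof}
Extend $K$ and $V$ to $t<0$ as $C^{r+1}$ functions by the usual reflection \cite{Hes41}. That is, put $K(p,t):=\sum_{k=1}^{r+2}c_kK(p,-kt)$, where the $c_k$ solve the Vandermonde system $\sum_kc_k(-k)^j=1$, $0\le j\le r+1$, and do the same for $V$.

Now repeat the preceding construction with the compact set $W_\Phi:=\{(\Phi(h,t,x),t+h)\mid(h,t,x)\in Q\}$. Cut off in space and time, let $B$ contain the $p$- and $q$-projections of the supports and of $W_\Phi$, and set $F(t,y):=-\tilde K(y,t)-\tilde V(2\mu-y,t)$. With $F(t,\cdot)$ in place of $F$, formula \eqref{eqn:f} defines a bounded $C^r$ field $f(t,x)$ that agrees with the Hamiltonian field near $W_\Phi$.

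Choose $F_m\in\Sigma_{d+1}(\sigma)$ with $F_m\to F$ in $C^{r+1}_\loc$, and let $\psi_m$ consist of $m$ layers with potential $F_m/m$ and shift $(2\mu,\mu)$. Each layer advances $t$ by $h/m$, and \eqref{eqn:rec} and \eqref{eqn:layer} hold with $\nabla F_m(t+\frac{jh}{4m},p_j)$ in place of $\nabla F_m(p_j)$. Since $t+\frac{jh}{4m}\to t$ in $C^r_\loc$, the layer acts on $(h,t,x)$ as $\id+u_m/m$, where
\[
  u_m(h,t,x)=(0,h,hf_m(h,t,x))\longrightarrow(0,h,hf(t,x))\qquad\text{in }C^r_\loc.
\]
The limit field has a flow, whose time-one map is $(h,t+h,\Phi(h,t,x))$ near $Q$. Theorem~\ref{the:limit} gives the claim.
\end{proof}

\subsection{Limitations}
\label{subsec:lim}
The following two examples are not used in the proofs. They explain the form of the statements.

\subsubsection{Smoothness of the activation function}
\label{subsubsec:act}
If $r$-finiteness is taken as the only condition on $\sigma$, the approximation theorem is false. Let $r=d=1$ and $\sigma'(s)=\max(1-\abs{s},0)$, so that $\sigma$ is $1$-finite. For every $\psi\in\Psi_{\mathrm{TH}}$, the map $\psi(1,\cdot)$ is piecewise affine with finitely many pieces. If it is $C^1$ on $W=[-1,1]^2$, its Jacobian is therefore constant there. For $H=q^3/3$, however, we have $\Phi(1,p,q)=(p-q^2,q)$. The Jacobian entry $-2q$ differs from any constant by at least $2$ somewhere on $W$. So no network is both $C^1$ and close to $\Phi$ in $C^1([0,1]\times W)$.

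For an arbitrary $r$-finite $\sigma$, two statements remain true. First, the proofs above, with $k=r$ in Theorem~\ref{the:pinkus}, give approximation in $C^{r-1}$, which is the smoothness the networks then have. Second, $\sigma$ may be used as the nonlinearity of $\nabla F$ rather than of $F$, as in the gradient modules of \cite{JinZZetal20}. Then Theorems~\ref{the:henonnet} and~\ref{the:nat} apply to an antiderivative of $\sigma$ and give approximation in $C^r$.

\subsubsection{Convergence rates}
Like the approximation theorems of \cite{JanB25H}, ours assert no rate. The proof in \cite{JanB25H} passes through a bound $C/m^2$ for the $C^r$ error of a symplectic Euler step of size $\tau=h/m$. This bound needs more than $K,V\in C^{r+1}$. Indeed, let $d=1$ and $H=p+V(q)$ with $V^{(r+1)}(q)=\sqrt{\abs{q}}$. The $p$-components of the step and of the exact flow differ by $V(q+\tau)-V(q)-\tau V'(q)$. The $r$-th derivative of this expression in $q$, at $q=0$, is $\frac23\tau^{3/2}$. Theorem~\ref{the:limit} uses no such bound, so these Hamiltonians need no extra argument here.

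\section{Conclusions and outlook}
\label{sec:conc}
Both approximation theorems of \cite{JanB25H} follow from the layer identity \eqref{eqn:layer} and one limit formula. The argument works at the stated regularity of the Hamiltonian and for any non-polynomial $C^{r+1}$ activation function. In fact, $\Sigma_d(\sigma)$ can be replaced by any class of potentials that is dense in $C^{r+1}_\loc$ and closed under scalar multiplication. Because it rests on compactness, the proof does not say how depth and width should be balanced to reach a given accuracy. That question calls for quantitative assumptions on $H$ and $\sigma$.

\begin{thebibliography}{99}

\bibitem{JanB25H}
K.~Janik and P.~Benner, Time-adaptive H\'enonNets for separable Hamiltonian systems, arXiv:2509.20212 (2025).

\bibitem{JinZZetal20}
P.~Jin, Z.~Zhang, A.~Zhu, Y.~Tang, and G.\,E.~Karniadakis, SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems, Neural Networks \textbf{132}, 166--179 (2020).

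\bibitem{BurTM21}
J.\,W.~Burby, Q.~Tang, and R.~Maulik, Fast neural Poincar\'e maps for toroidal magnetic fields, Plasma Phys. Control. Fusion \textbf{63}, 024001 (2021).

\bibitem{Tur03}
D.~Turaev, Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps, Nonlinearity \textbf{16}, 123--135 (2003).

\bibitem{JanB25S}
K.~Janik and P.~Benner, Time-adaptive SympNets for separable Hamiltonian systems, arXiv:2509.16026 (2025).

\bibitem{DenW19}
F.~Deng and E.\,F.~Wold, Hamiltonian Carleman approximation and the density property for coadjoint orbits, arXiv:1911.09505 (2019).

\bibitem{JagKT20}
T.~J\"ager, A.~Koropecki, and F.\,A.~Tal, On the onset of diffusion in the kicked Harper model, arXiv:2003.00551 (2020).

\bibitem{BraT26}
B.~Brantner and T.\,M.~Tyranowski, Learning deterministic and stochastic forced Hamiltonian systems, arXiv:2608.19688 (2026).

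\bibitem{HorSW90}
K.~Hornik, M.~Stinchcombe, and H.~White, Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks, Neural Networks \textbf{3}, 551--560 (1990).

\bibitem{Har02}
P.~Hartman, Ordinary Differential Equations, 2nd edition (SIAM, Philadelphia, 2002).

\bibitem{Pin99}
A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica \textbf{8}, 143--195 (1999).

\bibitem{Hes41}
M.\,R.~Hestenes, Extension of the range of a differentiable function, Duke Math. J. \textbf{8}, 183--192 (1941).

\end{thebibliography}
\end{document}
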